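# Exact Cheeger Cuts in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the optimal Cheeger cut of a weighted graph with $m$ edges can be computed exactly in time $m^{1+o(1)}$ under two conditions: the cut is not nearly a bisection, and the subsets of its smaller side satisfy a logarithmic isoperimetric inequality. The rest of the graph is arbitrary, and no eigenvalue gap or geometric structure is needed. For cuts that are nearly bisections we obtain a $(1+\varepsilon)$-approximation in the same time, and we prove that the exact problem is then NP-hard. The isoperimetric condition holds for neighborhood graphs of data sampled from manifolds. These results give a precise form to two predictions of (Szlam & Bresson, 2010).

## 1. Introduction

Let $W$ be a symmetric matrix of nonnegative similarities on a set $V$ of $n$ points. Write $\mathrm{Cut}(A,A')=\sum_{x\in A,\,y\in A'}W_{xy}$ and $\mathrm{Cut}(S)=\mathrm{Cut}(S,S^c)$. The Cheeger cut problem asks for the minimum $\mathcal C_*$ of

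$$\mathcal C(S)=\frac{\mathrm{Cut}(S)}{\min(|S|,|S^c|)}. \tag{1}$$

The problem is NP-hard. It can be approximated within $O(\sqrt{\log n})$ (Arora et al., 2009), and a recent preprint reports that every constant factor is NP-hard (OpenAI, 2026).

In (Szlam & Bresson, 2010), problem (1) was shown to be equivalent to minimizing a total variation ratio, and a fast heuristic for that ratio found very good cuts in real data. The authors predicted that strong guarantees should hold when the data have a good cut. They also predicted that finding such a cut should cost little more than computing one eigenvector. Later descent methods provably reach critical points of the ratio (Hein & Bühler, 2010; Bresson et al., 2012), and global minimizers are statistically consistent (García Trillos et al., 2016). These works do not show how to compute a global minimizer.

The closest earlier guarantees are approximation schemes. In (Guruswami & Sinop, 2013), a $(1+\varepsilon)$-approximation is found in time $2^{O_\varepsilon(r)}n^{O(1)}$ when the $r$th Laplacian eigenvalue is large compared with $\mathcal C_*$. For bounded $r$ this already fails on grids. In (Arora et al., 2013), the hypothesis is instead that sets of size at most $2n/r$ have cut value at least $C_\varepsilon\sqrt{\log n\log r}\,\mathcal C_*$. On $d$-dimensional data this requires $r\gtrsim(\log n\log\log n)^{d/2}$, so the time bound is superpolynomial for $d\ge2$. There are also schemes for Abelian Cayley graphs of low degree (d'Orsi et al., 2024) and for dense graphs (Deguchi et al., 2026). Exact algorithms are known for special structures such as planar graphs (Park & Phillips, 1993).

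In this work we assume something only about the cluster being sought. Put $\rho(S)=\mathrm{Cut}(S)/|S|$, and fix $0<a\le1$ and $B\ge1$. Call a nonempty set $S\subsetneq V$ **regular**, or $(a,B)$-regular, if

$$\rho(R)\ \ge\ \frac{\rho(S)}{B}\,\log^{1+a}\frac{|S|}{|R|}\qquad\text{for all nonempty }R\subset S. \tag{2}$$

Here and below $\log$ is to base 2. Condition (2) says that small pieces of the cluster are somewhat harder to cut out than the cluster itself. It is weaker than an isoperimetric inequality of any finite dimension $d$: if $\mathrm{Cut}(R)\ge c\,\mathrm{Cut}(S)(|R|/|S|)^{1-1/d}$ for $R\subset S$, then $S$ is $(1,2d^2/c)$-regular.

Our main result is Theorem 3.4. For fixed $a,B,\varepsilon$, it gives a randomized algorithm that runs on any graph in time $m^{1+o(1)}$ and returns a set $T$ with

$$\mathcal C(T)\le\mathcal C(S)\quad\text{for every regular $S$ with }|S|\le(\tfrac12-\varepsilon)n, \tag{3}$$

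$$\mathcal C(T)\le(1+\varepsilon)\,\mathcal C(S)\quad\text{for every regular $S$ with }|S|\le\tfrac12n. \tag{4}$$

There is no loss in (3). If some optimal set is regular and unbalanced, then $T$ is optimal. Regularity and the hypothesis of (Arora et al., 2013) do not imply each other, but (2) asks for no gap growing with $n$ at any fixed scale $|R|/|S|$. In Section 4 we verify (2) for neighborhood graphs and show that the loss in (4) is unavoidable.

The best subset of a given set $U$ with $|U|\le n/2$ can be found by minimum cuts (Lang & Rao, 2004). It therefore suffices to trap *every* vertex of $S$ in a slightly larger set $U$. We do this in two steps.

Section 2 turns a rough approximation of $S$ into such a set $U$ with one minimum cost flow. The flow is a relative of the diffusions in (Wang et al., 2017; Fountoulakis et al., 2020), which were used to obtain approximate guarantees. Its analysis adapts the level set iteration of (De Giorgi, 1957).

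Section 3 finds the rough approximation by copying random labels along maximum flows. Matchings defined by flows come from (Khandekar et al., 2009), and the copying rule resembles the voter model (Holley & Liggett, 1975). The analysis combines the argument of (Nash, 1958) with local balancing as in (Awerbuch & Leighton, 1993). Both steps sum an isoperimetric profile over scales, an idea used for mixing times in (Lovász & Kannan, 1999).

## 2. From an approximate indicator to an exact cut

We assume that the graph is connected and that its weights are integers bounded by a polynomial in $n$. For $f:V\to\mathbb R$, write $f(R)=\sum_{x\in R}f(x)$ and $|f|_{\mathrm{TV}}=\sum_{\{x,y\}}W_{xy}|f(x)-f(y)|$, counting each edge once.

We use the following result of (Chen et al., 2022), made deterministic in (van den Brand et al., 2023). In a network with $m$ arcs, integer capacities at most $C_1$, and integer costs at most $C_2$ in absolute value, an exact minimum cost flow can be found in time $m^{1+o(1)}\log C_1\log C_2$. This includes maximum flows and minimum cuts.

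Call $S$ **minimal** if $\rho(R)\ge\rho(S)$ for all nonempty $R\subset S$. The smaller side of an optimal cut is minimal.

**Lemma 2.1.** *Every regular set $S$ contains a minimal regular set $S'$ with $\rho(S')\le\rho(S)$. If $S$ is minimal and $R\subset S$, then*

$$\mathrm{Cut}(R,S^c)\le\mathrm{Cut}(R,S\setminus R)+\rho(S)|R|. \tag{5}$$

*Proof.* Let $S'$ minimize $\rho$ among the nonempty subsets of $S$. For $R\subset S'$, replacing $S$ by $S'$ cannot increase the right side of (2), so $S'$ is regular. Inequality (5) is a rearrangement of $\mathrm{Cut}(S\setminus R)\ge\rho(S)(|S|-|R|)$. □

Until Theorem 3.4, $S$ is a minimal regular set, $s=|S|$, and $\rho=\rho(S)$. We suppose that we are given the power of two $\lambda$ with $\lambda/2<\rho\le\lambda$. Fix an accuracy $\eta$, the reciprocal of a positive integer. Choose an integer $k_0\ge1$, and then $\delta$ and $K$, so that

$$\frac{120B}{\eta}\sum_{k\ge k_0}\frac1{k^{1+a}}\le\frac12,\qquad \delta=\min\Big(2^{-k_0-2},\frac{\eta^2}{36}\Big),\qquad K=\frac{6\lambda}{\eta}. \tag{6}$$

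Note that $\delta$ depends only on $a,B,\eta$, and that $2\rho\le K\le12\rho/\eta$. We say that $f:V\to[0,1]$ is **close to $S$** if

$$\sum_{x\in S}(1-f(x))\le\delta s\qquad\text{and}\qquad\|f-\chi_S\|_1\le3\delta n.$$

Given $f$, we first solve a TV/$L^1$ denoising problem (Chan & Esedoglu, 2005; see also Andersen & Lang, 2008). With one minimum cut, compute

$$A\in\arg\min_{A\subset V}\ \mathrm{Cut}(A)+K\|\chi_A-f\|_1. \tag{7}$$

**Lemma 2.2.** *If $f$ is close to $S$, then*

$$|S\setminus A|\le4\delta s,\qquad \mathrm{Cut}(A)\le\mathrm{Cut}(S)+3K\delta n,\qquad |A\triangle S|\le\eta n/3.$$

*Proof.* Let $R=S\setminus A$. By (5), adding $R$ to $A$ increases the cut by at most $\mathrm{Cut}(R,S^c)-\mathrm{Cut}(R,S\setminus R)\le\rho|R|$. It changes the second term of (7) by $K\sum_{x\in R}(1-2f(x))\le K(2\delta s-|R|)$. Since $A$ is optimal, $(K-\rho)|R|\le2K\delta s$, which gives the first claim.

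Comparing $A$ with $S$ gives

$$\mathrm{Cut}(A)+K\|\chi_A-f\|_1\le\mathrm{Cut}(S)+3K\delta n.$$

This proves the second claim. It also gives $|A\triangle S|\le\mathrm{Cut}(S)/K+6\delta n\le\eta n/6+\eta n/6$. □

The set $A$ may still miss a constant fraction of $S$. To capture the remaining vertices, put $L=2\lceil\log n\rceil$ and $M=n+1$. Contract $A$ to a single node, add a new node $z$, and insert the following arcs.

1. Each edge $\{x,y\}$ not contained in $A$ gives $L+1$ parallel arcs in each direction. Arc $0$ has capacity $W_{xy}$ and cost $0$. For $1\le i\le L$, arc $i$ has capacity $W_{xy}/L$ and cost $M^i$.
2. Each $x\in V\setminus A$ has an arc to $z$ of capacity $K$ and cost $0$.
3. A return arc from $z$ to $A$ has capacity $Kn+1$ and cost $-M^{L+1}$.

Compute a minimum cost circulation. The **envelope** $U$ of $A$ consists of $A$ and all vertices whose arc to $z$ is saturated. At most $2\,\mathrm{Cut}(A)$ units of flow can leave $A$, so

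$$|U|\le|A|+2\,\mathrm{Cut}(A)/K. \tag{8}$$

**Lemma 2.3.** *If $|S\setminus A|\le2^{-k_0}s$, then $S\subset U$.*

*Proof.* By linear programming duality there is a potential $w$ on the nodes, with $w(z)=0$, such that an arc $x\to y$ of cost $c$ is saturated if $w(x)-w(y)>c$ and empty if $w(x)-w(y)<c$. The return arc is never saturated, so $w\ge M^{L+1}$ on $A$.

The potential cannot increase along an arc that carries flow, except along the return arc. Decompose the circulation into simple cycles. On a cycle avoiding $z$ the potential is constant, and on a cycle through $z$ it is nonnegative. Hence, for $x,y\in V$,

$$w(x)-w(y)\le\max(w(x),0)\quad\text{whenever some arc $x\to y$ carries flow.} \tag{9}$$

Suppose there is a vertex $x_0\in S\setminus U$. Its arc to $z$ is not saturated, so $w(x_0)\le0$. For $0\le i\le L$, let $t_i$ be the least $t\ge0$ such that $w$ takes no value in $(t,t+M^i]$. Each vertex excludes a half-open interval of length $M^i$ of choices for $t$, so $t_i\le nM^i<M^{i+1}$. Also $t_0\le\dots\le t_L$. The sets $R_i=\{x\in S:w(x)\le t_i\}$ therefore satisfy

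$$x_0\in R_0\subset\dots\subset R_L\subset S\setminus A.$$

Put $N_i=\mathrm{Cut}(R_i,S\setminus R_i)$ and $E_i=\mathrm{Cut}(R_i,S^c)$, with $R_{-1}=\emptyset$ and $E_{-1}=0$.

We now balance the flow on $R_i$. Along an edge from $y\in S\setminus R_i$ to $x\in R_i$, the potential drops by more than $M^i$. Its arcs $0,\dots,i$ are thus saturated and its reverse arcs are empty. So the net flow into $R_i$ from $S\setminus R_i$ is at least $(1+i/L)N_i$.

Next consider an edge from $x\in R_j\setminus R_{j-1}$ to $y\notin S$. By (9) and $t_j<M^{j+1}$, its arcs numbered above $j$ are empty. So it carries at most $(1+j/L)W_{xy}$ out of $x$. Conservation of flow and summation by parts give

$$\Big(1+\frac iL\Big)N_i\le\sum_{j\le i}\Big(1+\frac jL\Big)(E_j-E_{j-1})+K|R_i|=\Big(1+\frac iL\Big)E_i-\frac1L\sum_{j<i}E_j+K|R_i|.$$

We draw two conclusions. First, $N_i\le E_i+K|R_i|$, and so $\mathrm{Cut}(R_i)\le2E_i+K|R_i|$. Second, (5) says that $E_i-N_i\le\rho|R_i|$, and so

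$$\sum_{j<i}E_j\le L(K+2\rho)|R_i|\le2KL|R_i|.$$

Together these yield

$$\sum_{j<i}\mathrm{Cut}(R_j)\le5KL\,|R_i|\qquad(0\le i\le L). \tag{10}$$

By regularity, (10) forces the sets $R_i$ to grow quickly. Let $g_k$ be the number of indices $i$ with $2^{-k-1}s<|R_i|\le2^{-k}s$. Then $g_k=0$ unless $k_0\le k\le\log n$. If $g_k>0$, apply (10) to the last of these indices and (2) to the others:

$$(g_k-1)\,\frac\rho B\,k^{1+a}\,2^{-k-1}s\le5KL\,2^{-k}s.$$

Thus $g_k\le1+120BL/(\eta k^{1+a})$. Summing over $k$ and using (6), we obtain

$$L+1=\sum_kg_k\le\log n+L/2\le L,$$

a contradiction. □

**Theorem 2.4.** *Let $S$ be minimal and regular, and let $f$ be close to $S$. Then the minimizer $A$ of (7) and its envelope $U$ satisfy*

$$S\subset U,\qquad|U|\le s+\eta n,\qquad|A\triangle S|\le\eta n/3,\qquad\mathrm{Cut}(A)\le\mathrm{Cut}(S)+\eta\rho n. \tag{11}$$

*Proof.* Since $4\delta\le2^{-k_0}$, Lemmas 2.2 and 2.3 give $S\subset U$. The last two claims follow from Lemma 2.2 and $3K\delta\le\eta\rho$. Finally, $2\,\mathrm{Cut}(A)/K\le\eta n/3+6\delta n\le\eta n/2$, so (8) gives $|U|\le s+\eta n/3+\eta n/2$. □

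**Remark 1.** The theorem does not depend on how $f$ was obtained. For example, $f$ may be the thresholded output of the heuristic in (Szlam & Bresson, 2010). If it is close to a regular optimal set of size at most $(\frac12-\eta)n$, then the best subset of $U$ is an optimal cut. The required accuracy $\delta$ does not depend on $n$.

## 3. A coalescence algorithm for ratio minimization

In this section we construct, with constant probability, a function close to $S$. Besides $\lambda$, we suppose that we are given the integer $\ell$ with $2^\ell\le s<2^{\ell+1}$. For $j\ge48$, let $\tau_j$ be the least power of two with

$$\tau_j\ge\frac{160B\ln j}{\lambda\,j^{1+a}}.$$

Then $\lambda\tau_j\le320B\ln j/j^{1+a}$, which is summable. So we can fix $j_0\ge48$, depending only on $a,B,\eta$, such that

$$\sum_{j>j_0}\big(5\lambda\tau_j+2j^{-2}\big)\le\delta/2. \tag{12}$$

### 3.1. Mixing small masses

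The following lemma says that small masses inside $S$ can be made to overlap while little is moved across any cut. It is needed only for the analysis, and the functions $v_i$ are never computed.

**Lemma 3.1.** *Let $j\ge48$. Let $(u_i)$ be finitely many nonnegative functions with $\sum_iu_i\le1$ and $u_i(S)\le2^{-j}s$. Then there are nonnegative functions $v_i$, vanishing off $S$, such that*

$$\sum_i\|v_i\|_2^2\le\frac s{j^4}\qquad\text{and}\qquad\sum_i|u_i(R)-v_i(R)|\le\tau_j\,\mathrm{Cut}(R)\ \text{ for all }R\subset S.$$

*Proof.* Put $\theta=j^{-4}$, $\varphi=\lambda j^{1+a}/(8B)$, and $\mathcal E(v)=\sum_i\|v_i\|_2^2$. By (2),

$$\mathrm{Cut}(R)\ge\varphi|R|\quad\text{for all }R\subset S\text{ with }|R|\le2^{-j/2}s. \tag{13}$$

Consider the pairs $(v,t)$ with $0\le t\le\tau_j$ such that

- each $v_i$ is nonnegative, vanishes off $S$, and has $v_i(S)\le2^{-j}s$;
- $\sum_iv_i\le1$;
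- $\sum_i|u_i(R)-v_i(R)|\le t\,\mathrm{Cut}(R)$ for all $R\subset S$.

They form a compact set. It contains the pair $v_i=u_i\chi_S$, $t=0$, for which $\mathcal E\le s$. Choose $(v,t)$ in this set to minimize $e^{\varphi t/5}\mathcal E(v)$. If $t=\tau_j$, then $\mathcal E(v)\le se^{-\varphi\tau_j/5}\le\theta s$, and we are done. It remains to rule out the case $t<\tau_j$ and $\mathcal E(v)>\theta s$.

In that case, let

$$D=\sum_{\{x,y\}}W_{xy}\max_i|v_i(x)-v_i(y)|.$$

Since $\sum_i(v_i(x)+v_i(y))\le2$, we have $\sum_i|v_i^2|_{\mathrm{TV}}\le2D$. For $r\ge\theta/2$, the set $\{v_i>r\}$ has at most $2j^42^{-j}s\le2^{-j/2}s$ elements, because $j\ge48$. By the coarea formula and (13),

$$|v_i^2|_{\mathrm{TV}}=\int_0^\infty2r\,\mathrm{Cut}(\{v_i>r\})\,dr\ge\varphi\sum_x\Big(v_i(x)^2-\frac{\theta^2}4\Big)_+\ge\varphi\sum_x\Big(v_i(x)^2-\frac\theta2v_i(x)\Big).$$

Summing over $i$ gives $2D\ge\varphi(\mathcal E(v)-\theta s/2)$, and hence $D\ge\varphi\,\mathcal E(v)/4$.

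We now perturb $v$ by a small amount $\gamma>0$. For each edge that contributes to $D$, choose an index $i$ attaining the maximum, and name the endpoints so that $v_i(x)>v_i(y)$. Make the following changes simultaneously on all these edges.

- If $y\notin S$, subtract $\gamma W_{xy}$ from $v_i(x)$.
- If $y\in S$, move the amount $\gamma W_{xy}$ of $v_i$ from $x$ to $y$. If moreover some index $i'$ has $v_{i'}(y)>v_{i'}(x)$, move the same amount of one such $v_{i'}$ from $y$ to $x$.

If $y\in S$ and there is no such $i'$, the total mass at $y$ is less than the total at $x$, and so less than 1. Thus totals increase only where there is slack. Also, only positive values are decreased, and no $v_i(S)$ increases. An edge changes $\sum_i|u_i(R)-v_i(R)|$ only if it leaves $R$, and then by at most $2\gamma W_{xy}$.

For small $\gamma$, the perturbed functions are therefore admissible with $t+2\gamma$ in place of $t$. The energy falls by at least $2\gamma D-O(\gamma^2)$. So the logarithm of the objective changes by at most $2\gamma\varphi/5-\gamma\varphi/2+O(\gamma^2)<0$, contradicting the choice of $(v,t)$. □

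### 3.2. Coalescence

For this procedure only, add fewer than $n$ isolated vertices so that the number of vertices is a power of two. Every vertex holds one unit of divisible mass, and $u_i(x)$ denotes the amount at $x$ that carries label $i$. The labels are the vertices themselves, and initially $u_i=\chi_{\{i\}}$.

For $j=\ell,\ell-1,\dots,j_0+1$, perform the following round. There are no rounds if $\ell\le j_0$.

1. Pair the living labels arbitrarily, and choose a survivor in each pair by an independent fair coin. Let $b$ be the sum of the surviving $u_i$.
2. Compute a maximum flow with supplies $b(x)$, demands $1-b(x)$, and edge capacities $\tau_jW_{xy}$.
3. Match supply to demand along a path decomposition of this flow. Match the leftover supply to the leftover demand arbitrarily.
4. Delete the mass of the labels that did not survive. Each piece of surviving mass stays in place and sends a copy of itself to the vertex it is matched with.

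By induction, at the start of round $j$ we have $\sum_iu_i=1$, every living label has mass $2^{\ell-j}\le2^{-j}s$, and the number of living labels is even. In particular, total supply equals total demand.

After the last round, keep each living label independently with probability $\delta$. Let $f$ be the sum of the kept $u_i$, restricted to the original vertices.

**Lemma 3.2.** *The function $f$ is close to $S$ with probability at least $p_0=\frac14\,\delta^{\,2^{j_0+2}}$.*

*Proof.* Call a piece of mass *misplaced* if exactly one of its label and its location lies in $S$. Let $e$ be the total misplaced mass. Initially $e=0$.

Condition on the state at the start of round $j$. The misplaced mass $e_+$ that survives has expectation $e/2$. A copy can be misplaced only if its original was, or if it was sent between $S$ and $S^c$. The flow paths carry at most $\tau_j\mathrm{Cut}(S)$ between these two sets. Let $\alpha$ be the leftover supply in $S$ and $\beta$ the leftover demand in $S$. The misplaced mass $e'$ after the round then satisfies

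$$e'\le2e_++\tau_j\mathrm{Cut}(S)+\alpha+\beta. \tag{14}$$

Let $\sigma_i=1$ for the survivors and $\sigma_i=-1$ for the other labels, so that $g=2b-1=\sum_i\sigma_iu_i$. Let $X$ be the source side of a minimum cut for the flow in step 2. All leftover supply lies in $X$, all demand in $X$ is met, and all edges leaving $X$ are saturated outward. Conservation of flow on $R=X\cap S$ gives

$$g(R)-\alpha\ \ge\ \tau_j\mathrm{Cut}(R,S\setminus R)-\tau_j\mathrm{Cut}(R,S^c)\ \ge\ \tau_j\mathrm{Cut}(R)-2\tau_j\mathrm{Cut}(S).$$

Take the functions $v_i$ from Lemma 3.1, chosen before the coins are tossed. They satisfy $g(R)-\tau_j\mathrm{Cut}(R)\le\sum_i\sigma_iv_i(R)$, so

$$\alpha\le\Big\|\sum_i\sigma_iv_i\Big\|_1+2\tau_j\mathrm{Cut}(S).$$

Reversing the flow gives the same bound for $\beta$. Paired labels $i,i'$ have opposite signs, different pairs are independent, and $(v_i-v_{i'})^2\le v_i^2+v_{i'}^2$. By Cauchy–Schwarz,

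$$\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|_1\le\Big(s\sum_i\|v_i\|_2^2\Big)^{1/2}\le\frac s{j^2}.$$

Now (14) gives $\mathbb E\,e'\le e+s(5\lambda\tau_j+2j^{-2})$. By (12) and Markov's inequality, the final misplaced mass is at most $\delta s$ with probability at least $1/2$.

Suppose this happens, and let $f_S$ be the sum of $u_i$ over the living labels $i\in S$. Then $\|f_S-\chi_S\|_1\le\delta s$. These labels have total mass at most $2s$, and each has mass at least $2^{\ell-j_0}>2^{-j_0-1}s$. So there are at most $2^{j_0+2}$ of them, and all are kept with probability at least $\delta^{2^{j_0+2}}$.

Independently, by Markov's inequality, the other kept labels put mass at most $2\delta n$ on $V$ with probability at least $1/2$. When both events occur, $f\ge f_S$ on $V$ and $\|f-\chi_S\|_1\le3\delta n$, so $f$ is close to $S$. □

### 3.3. Ratio minimization

A **trial** with parameters $(\lambda,\ell)$ computes $f$ by coalescence, then the minimizer $A$ of (7), and then its envelope $U$. If $A$ is empty, we set $U=\emptyset$.

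**Theorem 3.3.** *Fix $a,B,\eta$. A trial solves $O(\log n)$ flow problems and takes expected time $m^{1+o(1)}$. For each minimal regular set $S$ with $\lambda/2<\rho(S)\le\lambda$ and $2^\ell\le|S|<2^{\ell+1}$, it satisfies (11) with probability at least $p_0$, where $p_0>0$ depends only on $a,B,\eta$.*

*Proof.* The probability bound follows from Lemma 3.2 and Theorem 2.4.

A trial solves at most $\log n+2$ flow problems, each on $O(m\log n)$ arcs. The $\tau_j$ are powers of two, so after one common rescaling all masses and capacities are polynomially bounded integers. They remain so if we use integral flows. The costs have $O(\log^2n)$ bits. Each flow problem therefore takes time $m^{1+o(1)}$.

For the bookkeeping, store the nonzero values $u_i(x)$ in a list. The matching in step 3 consists of $O(m)$ triples (origin, destination, amount). These are found in time $O(m\log n)$ by dynamic trees (Sleator & Tarjan, 1983), as in (Khandekar et al., 2009). At each vertex, distribute the surviving list entries greedily among the triples that start there. The new list has length at most twice the number of surviving entries, plus $O(m)$. Each entry survives with probability $1/2$, so the expected length grows by $O(m)$ per round and is always $O(m\log n)$. □

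The full method runs trials for all possible values of the two parameters.

**Algorithm 3.1:** EXACT CUT$(W,a,B,\varepsilon)$

> $\eta\leftarrow1/\lceil8/\varepsilon\rceil$, and $T\leftarrow$ any single vertex
>
> **for** each power of two $\lambda\in[1/n,\ 2\sum_{x,y}W_{xy}]$ and each integer $0\le\ell\le\log n$, **repeat** $\lceil2\ln n/p_0\rceil$ times:
>
> 1. Run a trial to obtain $A$ and $U$.
> 2. If $\emptyset\ne A\ne V$ and $\mathcal C(A)<\mathcal C(T)$, set $T\leftarrow A$.
> 3. If $0<|U|\le n/2$, find a nonempty $R\subset U$ minimizing $\rho(R)$. If $\mathcal C(R)<\mathcal C(T)$, set $T\leftarrow R$.
>
> **return** $T$

**Theorem 3.4.** *Fix $0<a\le1$, $B\ge1$ and $0<\varepsilon\le1/4$. On any connected graph with polynomially bounded integer weights, Algorithm 3.1 solves $O(\log^4n)$ flow problems and takes expected time $m^{1+o(1)}$. With probability at least $1-1/n$, its output satisfies (3) and (4).*

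*In particular, if some optimal cut has a regular side with at most $(\frac12-\varepsilon)n$ vertices, then with this probability the output is an optimal Cheeger cut.*

*Proof.* There are $O(\log^3n)$ trials. Step 3 is the computation of (Lang & Rao, 2004). For a given $\mu$, one minimum cut minimizes $\mathrm{Cut}(R)-\mu|R|$ over $R\subset U$. Distinct values of $\rho$ differ by at least $n^{-2}$, so a binary search with $O(\log n)$ cuts finds the exact minimizer. This proves the time bound.

It suffices to prove each of (3) and (4) for a best set $S$ in the class concerned. By Lemma 2.1, we may take $S$ to be minimal. By Theorem 3.3, some trial satisfies (11) for $S$, except with probability $n^{-2}$. The total failure probability for the two sets is at most $2n^{-2}\le1/n$.

If $s\le(\frac12-\varepsilon)n$, then $S\subset U$ and $|U|\le n/2$. Step 3 then finds a set with cut value at most $\rho(S)=\mathcal C(S)$.

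Otherwise $n/4\le s\le n/2$. By (11), both $A$ and $A^c$ have at least $(1-4\eta/3)s$ vertices, and $\mathrm{Cut}(A)\le(1+4\eta)\rho s$. Hence

$$\mathcal C(A)\le\frac{1+4\eta}{1-4\eta/3}\,\rho\le(1+8\eta)\rho\le(1+\varepsilon)\,\mathcal C(S).\qquad\square$$

## 4. Examples

We first verify regularity for graphs built from data, and then show two limits of the results.

### 4.1. Neighborhood graphs

Let $\nu$ be a probability measure on a Euclidean space. Suppose it is a finite sum of measures, each the image of a density on $[0,1]^d$, bounded above and away from zero, under a bi-Lipschitz map, which we call a chart. This covers such densities on compact $d$-dimensional manifolds, and on unions of manifolds that cross one another. Let $X$ consist of $N$ independent samples from $\nu$. Regularity is unchanged by rescaling $W$, so here we allow real weights.

**Proposition 4.1.** *Given $\nu$ and $\Lambda\ge1$, there are constants $c_1$ and $B$ with the following property. Suppose $c_1(\log N/N)^{1/d}\le r\le(\log N)^{-2}$. With probability tending to one, the following hold for every connected graph with $V\supset X$ in which any two points of $X$ within distance $r$ have weight at least $1/\Lambda$.*

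1. *Every minimal $S\subset X$ with $\rho(S)\le\Lambda Nr^{d+1}$ is $(1,B)$-regular.*
2. *If $V=X$, all weights are at most $\Lambda$, and all edges have length at most $\Lambda r$, then the smaller side of every optimal cut is $(1,B)$-regular.*

*Proof.* Implied constants depend on $\nu$ and $\Lambda$. Put $q=Nr^d$. Divide each chart into a grid of $\Theta(r^{-d})$ cells, so that points in equal or adjacent cells are within distance $r$. Each cell has measure $\Theta(r^d)$. If $c_1$ is large, the Chernoff bound shows that, with probability tending to one, every cell contains $\Theta(q)$ samples.

Let $R\subset X$ with $0<|R|\le cN$, for a small constant $c$. Some chart contains a constant fraction of $R$. Call a cell of that chart *heavy* if more than half of its samples lie in $R$, and *light* otherwise.

If at least half of the points of $R$ in this chart lie in light cells, then $\mathrm{Cut}(R)=\Omega(q|R|)$. Otherwise there are $H=\Theta(|R|/q)$ heavy cells, which is at most half of the grid. The grid isoperimetric inequality (Bollobás & Leader, 1991) gives at least $H^{1-1/d}$ adjacent pairs of a heavy and a light cell. Each pair contributes $\Omega(q^2)$ to $\mathrm{Cut}(R)$. In both cases

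$$\rho(R)=\Omega\Big(qr\,\min\big(r^{-1},(N/|R|)^{1/d}\big)\Big)=\Omega\big(qr\log^2(N/|R|)\big).$$

For $S$ as in part 1, this proves (2) when $|R|\le cN$. For larger $R\subset S$, the logarithm in (2) is bounded, and minimality suffices.

For part 2, it is enough to show that $\mathcal C_*=O(qr)$ and then apply part 1 with a larger $\Lambda$. Fix a point in the support of $\nu$ and a small constant $t_0$. With probability tending to one, every ball about this point with radius $t\in[t_0,2t_0]$ contains between $\Omega(N)$ and $N/2$ samples. The total edge weight is $O(Nq)$, and a uniformly random $t$ cuts each edge with probability $O(r)$. So one of these balls has cut value $O(qr)$. □

The same cell counts show that part 2 applies to symmetrized $k$-nearest neighbor graphs, when they are connected and have weights of constant order, for $C\log N\le k\le N/(\log N)^{2d}$. Part 1 allows an adversary to add any vertices and edges. Algorithm 3.1 still does as well as every unbalanced subset of $X$ whose ratio in the corrupted graph is at most $\Lambda Nr^{d+1}$, since such a set contains a minimal one of no larger ratio.

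### 4.2. Bisections

The factor $1+\varepsilon$ in (4) cannot be removed unless $\mathrm{NP}\subset\mathrm{BPP}$.

**Proposition 4.2.** *Computing $\mathcal C_*$ is NP-hard for graphs with polynomially bounded integer weights in which both sides of every optimal cut are $(1,7)$-regular.*

*Proof.* We reduce from minimum bisection (Garey et al., 1976). Let $H$ be an unweighted graph on an even number $N\ge4$ of vertices. Add two cliques $P$ and $Q$, each with $N^2$ vertices and edge weights $N^6$. Join every vertex of $H$ to one vertex of $P$ and to one vertex of $Q$, with weight $N^3$. For $T\subset V(H)$ with $|T|\le N/2$,

$$\mathcal C(P\cup T)=\mathcal C(Q\cup T)=\frac{N^4+\mathrm{Cut}_H(T)}{N^2+|T|}.$$

Since $\mathrm{Cut}_H(T)\le N^2/4$, every $T$ of size $N/2$ gives a value at most $N^2$, and beats every smaller $T$. A nonempty set $R$ that splits a clique or lies within $V(H)$ has $\rho(R)\ge N^3$. The optimal cuts therefore correspond exactly to the minimum bisections of $H$.

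Let $S=P\cup T$ be optimal, the case of $Q$ being the same, and let $R\subset S$ be nonempty. If $R\supset P$, then $|S|/|R|\le2$, and (2) follows from minimality. Otherwise $\rho(R)\ge N^3\ge N\rho(S)$, and (2) follows from $\log^2(2N^2)\le7N$. □

### 4.3. Hamming graphs

The exponent in (2) is the right one for Theorem 3.3.

**Proposition 4.3.** *For $a=0$, $B=2$ and $\eta=1/6$, no procedure has the success guarantee of Theorem 3.3, whatever its running time.*

*Proof.* Let $V=\{0,1,2\}^d$, and join two points by an edge of weight 1 when they differ in exactly one coordinate. Let $Y$ be uniform on a nonempty set $R$. Let $t_i\in\{1,2,3\}$ count the points of $R$ on the line through $Y$ in direction $i$.

The entropy of $Y$ is at least the sum of the conditional entropies of each coordinate given all the others. Hence

$$\log_3|R|\ge\sum_i\mathbb E\log_3t_i\ge\frac12\sum_i\mathbb E(t_i-1).$$

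The last sum is the average degree inside $R$, so $\rho(R)\ge2\log_3(n/|R|)$.

Each of the $3d$ sets $\{x:x_i=c\}$ has size $n/3$ and ratio 2. It is therefore minimal and satisfies (2) with $a=0$ and $B=2$. Any two of these sets cover at least $5n/9$ points, so a set $U$ with $|U|\le n/3+\eta n=n/2$ contains at most one of them. For one of them the success probability is thus at most $1/(3d)$, which tends to zero. □

## 5. Conclusions

We have shown that a weak isoperimetric inequality inside one optimal cluster is enough to compute an unbalanced Cheeger cut exactly, and any Cheeger cut to within $1+\varepsilon$, in almost linear time. Up to a factor $m^{o(1)}$, this is the cost of reading the graph, and so no more than the cost of spectral clustering.

The guarantee is for Algorithm 3.1, and we have not proved convergence of the split Bregman iteration of (Szlam & Bresson, 2010). The result is also asymptotic. For fixed $a$, our bound on $1/p_0$ is triply exponential in a power of $B/\varepsilon$, so in practice one would start Section 2 from the output of a heuristic. Finally, Proposition 4.3 limits our method but is not a hardness result. Whether a polynomial time algorithm exists when the exponent in (2) is at most 1 remains open.
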